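# A Short Proof of the Approximate Teaching Bound for Regularized Kernel Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-approximate teaching dimension (ε-TD) counts the examples needed to bring the risk of a learner within ε of the risk of a target. Qian et al. (2022) prove that it is $O((C(k)+1)^2/\epsilon^2)$ for regularized learners with any kernel bounded by $C(k)$. Their proof combines Nyström approximation, Fenchel duality and local Rademacher complexity. This paper gives a short deterministic proof that uses none of these tools. We choose a sum of kernel functions that nearly minimizes its squared distance to the target plus a fixed charge per term. Adding one term and deleting one term then yield all the required estimates. The proof covers the square loss and the hinge loss, and it needs no eigenvalue condition. For strongly convex regularizers, the same estimates improve the bound to $O(C(k)/\epsilon)$.

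## 1. Introduction

In machine teaching (Zhu et al., 2018), a teacher who knows both the target and the learning algorithm designs the training set. The smallest size of a successful set is the teaching dimension (TD) (Goldman & Kearns, 1991). A regularized kernel learner always outputs a finite combination of kernel functions, so many targets can only be taught approximately.

**Related Work.** Liu & Zhu (2016) construct teaching sets for regularized linear learners from the optimality conditions of the learner. Kumar et al. (2021) introduce the ε-TD and bound it by $d^{O(\log^2(1/\epsilon))}$ for Gaussian kernel perceptrons. Qian et al. (2022) treat regularized kernel learners. Their main result, Theorem 5 there, is the generic bound

$$\epsilon\text{-TD}\in O\Big(\big((C(k)+1)/\epsilon\big)^2\Big), \tag{1}$$

which gives $O(1/\epsilon^2)$ for Gaussian, exponential and Laplacian kernels. We know of no other published proof of (1).

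Our argument borrows from sparse approximation. Girosi (1998) relates support vector regression to minimizing the squared kernel-norm distance plus an $\ell_1$ penalty. The cost used below is a discrete form of his objective. Zhao & Yu (2007) optimize $\ell_1$-penalized objectives by forward and backward steps of a fixed size, and these are our two moves. The forward estimate is the classical perceptron calculation (Novikoff, 1962). A calculation of that kind is used by Cotter et al. (2013) to sparsify support vector machines.

**Problem & Motivation.** The proof of (1) has two parts: teach a short kernel expansion exactly, and show that some short expansion has small excess risk. The difficulty lies in the second part. Following Yang et al. (2012), Qian et al. draw an auxiliary sample and dualize two empirical problems. They then apply a local Rademacher inequality (Koltchinskii & Yuan, 2010) and a Nyström bound (Drineas & Mahoney, 2005), and let the sample size grow.

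Standard tools suggest shorter routes, but each needs further work. Maurey's sampling argument (Pisier, 1981) first needs an integral representation of the risk minimizer, which for the hinge loss means subdifferentiating under an expectation (Steinwart & Christmann, 2008, Chapter 5). Stability (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2009) gives $m$-term expansions with excess risk $O(1/m)$, but it needs strong convexity and a separate estimate of the coefficients. Greedy orthogonal projection does not control the coefficients, and hinge-loss teaching depends on their size.

**Our Contribution.** We keep the two-part plan of Qian et al. and replace its difficult part.

- A single lemma, proved by expanding a square, controls the length, the coefficients, the norm and the uniform error of the expansion at once. It involves neither the loss nor the distribution.
- We deduce (1) with explicit constants and fewer hypotheses (Table 1). The whole proof is in Appendices A.1, B.1 and B.2, and it quotes no earlier result.
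- Under strong convexity, the same proof gives the rate $1/\epsilon$, which is optimal for general bounded kernels.

*Table 1. The two proofs, with the risk minimizer as target.*

| | This Paper | Qian et al. (2022) |
|---|---|---|
| Approximation step | Add or delete one term | Duality, Rademacher and Nyström bounds |
| Eigenvalue condition | None | Assumed |
| Small $\Omega'$ (hinge loss) | Not needed | Assumed (their Theorem 2) |
| Strong convexity | Only for the rate $1/\epsilon$ | Used for the rate $1/\epsilon^2$ (their Lemma 10) |

Section 2 fixes the setting, Section 3 states the results, and Section 4 specializes them. The proofs are in the appendices.

## 2. Preliminaries

**Reproducing Kernel Hilbert Space (RKHS).** Let $H$ be the RKHS of a kernel $k$ on $\mathcal X$, with norm $\|\cdot\|$. Thus $\theta(x)=\langle\theta,k(x,\cdot)\rangle$ for $\theta\in H$. Put $\kappa=\sup_x k(x,x)$, so that $\|k(x,\cdot)\|\le\sqrt\kappa$ and $|\theta(x)|\le\sqrt\kappa\,\|\theta\|$. Let $H_m$ be the set of sums $\sum_{i=1}^m\alpha_ik(x_i,\cdot)$. The points $x_i$ may repeat.

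**Regularized Empirical Risk Minimization.** Given a multiset $D=\{(x_i,y_i)\}_{i=1}^n$, the learner returns

$$\mathcal A(D)=\arg\min_{\theta\in H}\ \sum_{i=1}^n\ell(\theta(x_i),y_i)+\Omega(\|\theta\|^2).$$

We write $\rho(t)=\Omega(t^2)$ for $t\ge0$. As in Qian et al. (2022), $\ell$ is the square loss $(z-y)^2$ or the hinge loss $\max(1-zy,0)$, and the teacher may use arbitrary real labels with either loss.

**Exact and Approximate Teaching.** $\mathrm{TD}(g)$ is the least size of a set $D$ with $\mathcal A(D)=\{g\}$. For a distribution $\mathcal P$ of pairs $(x,y)$ and a target $f\in H$, define

$$F(\theta)=\mathbb E\,\ell(\theta(x),y)+\rho(\|\theta\|),\qquad \epsilon\text{-TD}(f)=\min\{\mathrm{TD}(g):|F(g)-F(f)|\le\epsilon\}.$$

Qian et al. (2022, Section 3.2.3) derive (1) with a minimizer $\theta^*$ of $F$ as the target. We do the same in Section 3.2.2 and pass to arbitrary targets in Section 3.2.3.

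**Assumptions.** The following hold throughout.

1. $0<\kappa<\infty$.
2. $\rho$ is strictly increasing, convex and differentiable. We define $R>0$ by $\rho(R)=\rho(0)+1$ and put $B=\rho'(R)>0$.
3. There is $L>0$ such that, for $\mathcal P$-almost every $y$, we have $\ell(0,y)\le1$ and $\ell(\cdot,y)$ is $L$-Lipschitz on $[-R\sqrt\kappa,R\sqrt\kappa]$.

For a nonzero kernel, these follow from the hypotheses of Qian et al. In their notation, $\kappa\le C(k)$, $R^2=M_1$ and $L=C_1$.

## 3. The Add-or-Delete Framework

### 3.1. Subset Analysis

To teach a finite expansion, we choose labels for which the slope of the loss cancels the slope of the regularizer. The proof is in Appendix A.1.

**Lemma 1 (Teaching a Finite Expansion).** *Let $g=a_1+\dots+a_m$ with $a_i=\alpha_ik(x_i,\cdot)$. For the hinge loss, suppose also that $\rho'(\|g\|)\,\|a_i\|\le1$ for all $i$. Then $\mathrm{TD}(g)\le m+2$. If $\rho$ is strictly convex, then $\mathrm{TD}(g)\le m$.*

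**Remark.** The method is due to Liu & Zhu (2016). The first $m$ examples are those of Qian et al. (2022, Lemmas 3 and 4), with a sign corrected for the square loss. The two extra examples only ensure uniqueness when $\rho$ is not strictly convex.

### 3.2. Representation Ability of Short Expansions

#### 3.2.1. Uniform Approximation with Smaller Norm

The next lemma replaces the sampling analysis. Its proof is in Appendix B.1.

**Lemma 2 (Add or Delete).** *For every $f\in H$ and $\eta>0$, there is a sum $g$ of $m\ge0$ terms of the form $\pm\eta\,k(x,\cdot)$ such that*

$$\sup_x|f(x)-g(x)|\le3\kappa\eta\qquad\text{and}\qquad\|g\|^2+2\kappa\eta^2m\le\|f\|^2. \tag{2}$$

The first inequality controls the loss. The second controls both the regularizer and the number of terms. The small common weight $\eta$ supplies the hinge condition of Lemma 1.

#### 3.2.2. Approximate Teaching from $H_m$ to $H$

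The two lemmas give the main theorem, as shown in Appendix B.2.

**Theorem 1 (Upper Bound of ε-TD).** *For both losses and every $\epsilon>0$,*

$$\epsilon\text{-TD}(\theta^*)\le2+\frac{R^2}{2}\max\Big\{\frac{9L^2\kappa}{\epsilon^2},\,B^2\Big\}. \tag{3}$$

*If $\rho$ is $\mu$-strongly convex and $\epsilon\le\epsilon_0:=3L\sqrt\kappa/B$, then also*

$$\epsilon\text{-TD}(\theta^*)\le\frac{9L^2\kappa}{\mu\epsilon}. \tag{4}$$

**Remark 1.** For $\epsilon\le1$, the bound (3) is $O((C(k)+1)/\epsilon^2)$, with a constant depending only on $\Omega$ and $L$. This implies (1).

**Remark 2.** The excess risk bound of Qian et al. (2022, Lemma 6) also follows. Take $\eta=R/\sqrt{2\kappa n}$ in (7) of Appendix B.2. Then $g\in H_n$ and $F(g)-F(\theta^*)\le3LR\sqrt{\kappa/(2n)}$. This holds for every nonnegative loss satisfying Assumption 3.

#### 3.2.3. Arbitrary Targets

A target with larger risk can be matched by moving away from the expansion built for $\theta^*$. Write $N(\epsilon)=9L^2\kappa R^2/(2\epsilon^2)$. The proof is in Appendix B.3.

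**Corollary 1 (ε-TD of Every Target).**

*(a) For the square loss, $\epsilon\text{-TD}(f)\le N(\epsilon)+3$ for all $f\in H$ and $\epsilon>0$.*

*(b) For the hinge loss and $f\in H$, define $R_f$ by $\rho(R_f)=F(f)+1$ and put $B_f=\rho'(R_f)$. If $\epsilon\le3L\sqrt\kappa/B_f$, then*

$$\epsilon\text{-TD}(f)\le N(\epsilon)+2+\lceil2R_fB_f\rceil.$$

*Some dependence on $f$ is necessary here: $\sup_{f\in H}\epsilon\text{-TD}(f)=\infty$ for every $\epsilon>0$.*

**Remark.** For the hinge loss with a fixed regularizer, (1) therefore cannot be read as uniform over all of $H$. Qian et al. impose a hypothesis-dependent smallness condition on $\Omega'$ in this case. The same obstruction appears for linear support vector machines (Liu & Zhu, 2016).

## 4. Theoretical Case Study

### 4.1. Gaussian, Exponential and Laplacian Kernels

These kernels have $k(x,x)=1$. Setting $\kappa=1$ in Theorem 1 recovers and sharpens Corollaries 3 and 4 of Qian et al. (2022).

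**Corollary 2 (ε-TD under the Three Kernels).** *For both losses, $\epsilon\text{-TD}(\theta^*)\in O(1/\epsilon^2)$. If $\rho$ is strongly convex, then $\epsilon\text{-TD}(\theta^*)\in O(1/\epsilon)$. The constants do not depend on the input dimension or the bandwidth.*

For example, let $\Omega(t)=\mu t/2$ and let $|y|\le1$ under $\mathcal P$. Then (4) holds with $L=1$ for the hinge loss and with $L=2+2\sqrt{2/\mu}$ for the square loss.

### 4.2. Kronecker Kernel

The kernel $k(x,x')=\mathbb I(x=x')$ on an infinite set shows that the order of (4) in $\mu\epsilon$ cannot be improved in general. The proof is in Appendix C.

**Proposition 1 (Lower Bound of ε-TD).** *Take this kernel, the hinge loss and $\Omega(t)=\mu t/2$. Let $\mathcal P$ be uniform on $n\ge1/\mu$ distinct points, all labeled $1$, and let $\epsilon=1/(4\mu n)$. Then $\epsilon\text{-TD}(\theta^*)\ge1/(8\mu\epsilon)$.*

## 5. Discussion and Conclusion

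The generic teaching bound rests on one fact about bounded kernels: every function in $H$ has a uniform approximation by a short equal-weight signed sum of no larger norm. The penalized objective, the two moves and the choice of labels all come from earlier work. Our contribution is the observation that the deletion inequality bounds the norm and the length together, which makes the statistical analysis unnecessary.

Like the original construction, ours relies on real-valued teaching labels. We do not address hinge-loss teaching with labels restricted to $\pm1$. Proposition 1 concerns one kernel and a distribution that depends on $\epsilon$, so it does not exclude faster rates for a fixed smooth problem.

## A. Proofs in Section 3.1

### A.1. Proof of Lemma 1

The empty set teaches $g=0$. For $g\ne0$, put $w=\rho'(\|g\|)/\|g\|>0$ and give $x_i$ the label

$$y_i=g(x_i)+w\alpha_i/2\quad\text{(square loss)},\qquad y_i=w\alpha_i\quad\text{(hinge loss)}.$$

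In both cases, $\ell(\cdot,y_i)$ has a supporting line of slope $-w\alpha_i$ at $g(x_i)$. For the hinge loss, this holds because $y_ig(x_i)=w\langle g,a_i\rangle\le\rho'(\|g\|)\|a_i\|\le1$. Summing over $i$ gives, for every $\theta\in H$,

$$\sum_i\ell(\theta(x_i),y_i)-\sum_i\ell(g(x_i),y_i)\ge-w\langle g,\theta-g\rangle. \tag{5}$$

Convexity of $\rho$ and the Cauchy–Schwarz inequality give

$$\rho(\|\theta\|)-\rho(\|g\|)\ge w\|g\|\,(\|\theta\|-\|g\|)\ge w\langle g,\theta-g\rangle. \tag{6}$$

Adding (5) and (6) shows that $g$ minimizes the learner's objective, and that every minimizer $\theta$ makes both inequalities in (6) tight. Tightness of the second means $\theta=tg$ with $t\ge0$. If $\rho$ is strictly convex, tightness of the first forces $t=1$.

Otherwise, choose $x_0$ with $c=g(x_0)\ne0$. Add the example $(x_0,c)$ for the square loss, or the examples $(x_0,1/c)$ and $(x_0,-1/(2c))$ for the hinge loss. In terms of $u=\theta(x_0)/c$, the added loss is

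$$c^2(u-1)^2\qquad\text{or}\qquad\max(1-u,0)+\max(1+u/2,0).$$

Each is minimized only at $u=1$. Since $g$ minimizes both the old objective and the added loss, so does every minimizer of their sum. Such a minimizer has $\theta=tg$ and $u=1$, so it equals $g$. □

## B. Proofs in Section 3.2

### B.1. Proof of Lemma 2

Call the functions $\pm\eta k(x,\cdot)$ *atoms*, and put $s=\kappa\eta^2$. Every atom $a$ has $\|a\|^2\le s$. Give each finite list of atoms $a_1,\dots,a_m$, with $m\ge0$, the cost

$$\|f-(a_1+\dots+a_m)\|^2+4sm.$$

Costs are nonnegative, so we can fix a list whose cost is within $s$ of the infimum. No change to this list lowers its cost by more than $s$. Let $g$ be its sum and let $r=f-g$.

*Add any atom $a$.* The change in cost satisfies

$$-s\le-2\langle r,a\rangle+\|a\|^2+4s,\qquad\text{so}\qquad\langle r,a\rangle\le3s.$$

Taking $a=\pm\eta k(x,\cdot)$ gives $|r(x)|\le3\kappa\eta$ for every $x$.

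*Delete any $a_i$.* The change in cost satisfies

$$-s\le2\langle r,a_i\rangle+\|a_i\|^2-4s,\qquad\text{so}\qquad\langle r,a_i\rangle\ge s.$$

Summing over $i$ gives $\langle r,g\rangle\ge sm$. Hence $\|f\|^2=\|g+r\|^2\ge\|g\|^2+2sm$. □

### B.2. Proof of Theorem 1

Since $\rho(\|\theta^*\|)\le F(\theta^*)\le F(0)\le1+\rho(0)$, we have $\|\theta^*\|\le R$. Apply Lemma 2 to $f=\theta^*$ with any $\eta>0$. Then $\|g\|\le\|\theta^*\|\le R$, so both functions take values in the interval of Assumption 3. By (2),

$$0\le F(g)-F(\theta^*)\le3L\kappa\eta-\big[\rho(\|\theta^*\|)-\rho(\|g\|)\big]\le3L\kappa\eta,\qquad m\le\frac{R^2}{2\kappa\eta^2}. \tag{7}$$

Let $\epsilon\le\epsilon_0$ and choose $\eta=\epsilon/(3L\kappa)$. Then $g$ has excess risk at most $\epsilon$, and $m\le9L^2\kappa R^2/(2\epsilon^2)$. Lemma 1 applies to both losses, because

$$\rho'(\|g\|)\,\|a_i\|\le B\eta\sqrt\kappa=\epsilon/\epsilon_0\le1.$$

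This proves (3) for $\epsilon\le\epsilon_0$. For larger $\epsilon$, use the set built for $\epsilon_0$, which has at most $2+R^2B^2/2$ examples.

If $\rho$ is $\mu$-strongly convex, then $\rho'(t)\ge\mu t$. The bracket in (7) is then at least $\frac\mu2(\|\theta^*\|^2-\|g\|^2)\ge\mu\kappa\eta^2m$. By (7), it is also at most $3L\kappa\eta=\epsilon$. Thus $m\le9L^2\kappa/(\mu\epsilon)$, and the strictly convex case of Lemma 1 gives (4). □

### B.3. Proof of Corollary 1

Take $g$ from (7) with $\eta=\epsilon/(3L\kappa)$. It has at most $N(\epsilon)$ terms, and $F(g)\le F(\theta^*)+\epsilon\le F(f)+\epsilon$.

Fix $x_0$ with $k(x_0,x_0)>0$. Assumption 3 gives $|y|\le1$ almost surely for the square loss, and $|y|\le L$ for the hinge loss. So $t\mapsto F(g+tk(x_0,\cdot))$ is finite and convex on $\mathbb R$, hence continuous, and it tends to infinity with $t$. If $F(g)\ge F(f)$, take $t=0$. Otherwise, take $t$ at which this function equals $F(f)$. In both cases, $h=g+tk(x_0,\cdot)$ satisfies $|F(h)-F(f)|\le\epsilon$.

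(a) Apply Lemma 1 to $h$, which has one more term than $g$.

(b) We have $\|g\|\le R\le R_f$. Also $\|h\|\le R_f$, since $h=g$ or $F(h)=F(f)$. Split $h-g$ into $\lceil2R_fB_f\rceil$ equal terms, each of norm at most $1/B_f$. The terms of $g$ have norm at most $\eta\sqrt\kappa\le1/B_f$ as well. Since $\rho'(\|h\|)\le B_f$, Lemma 1 gives the stated bound.

Finally, suppose that a hinge-loss learner outputs $\theta$ from at most $n$ examples. Comparison with $0$ gives $\rho(\|\theta\|)\le\rho(0)+n$. Hence $F(\theta)\le1+L\sqrt\kappa\|\theta\|+\rho(\|\theta\|)$ is bounded in terms of $n$. As $F$ is unbounded on $H$, no single $n$ serves all targets. □

## C. Proofs in Section 4

*Proof of Proposition 1.* Here $\|\theta\|^2=\sum_x\theta(x)^2$. The function equal to $1/(\mu n)$ on the $n$ points and to $0$ elsewhere shows that $F(\theta^*)\le1-1/(2\mu n)$.

A hypothesis $\theta$ learned from $m$ examples vanishes outside their inputs, since a nonzero value elsewhere only increases the regularizer. Using $\max(1-z,0)\ge1-|z|$, we get

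$$F(\theta)\ge1-\sum_{x:\,\theta(x)\ne0}\Big(\frac{|\theta(x)|}{n}-\frac\mu2\theta(x)^2\Big)\ge1-\frac{m}{2\mu n^2}.$$

The excess risk is therefore at least $(n-m)/(2\mu n^2)$. It can be at most $\epsilon=1/(4\mu n)$ only if $m\ge n/2=1/(8\mu\epsilon)$. □
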